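# A Jacobian Analysis of Noisy Gradient Inversion: Optimal Error for Deep Networks up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared gradient is usually protected by summing over a large batch and by adding Gaussian noise. The effect of the noise is understood for an attacker who already knows all examples but one. How much further protection comes from the batch has remained open. In this paper, we answer this question, up to logarithmic factors, for randomly initialised smooth multilayer perceptrons (MLPs) of any fixed depth. Consider $P$ parameters, noise level $\sigma$, and $N$ weakly correlated inputs in dimension $d$. We show that the noise threshold for reconstructing the batch is $\sigma\approx d^{-1/2}$ for every $N$ up to $P/d$, as it is for a single example. When the per-example loss derivatives do not depend on the weights, we also prove that the optimal mean error is $\sigma\sqrt d$. Beyond $N\approx P/d$, reconstruction fails. The proofs construct functions in the tangent space of the MLP with prescribed values and Jacobians, at widths as small as $\sqrt{Nd}$.

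## 1 Introduction

Work on gradient inversion has shown that a gradient can reveal the examples that produced it (Zhu et al., 2019; Wang et al., 2023). The standard defence clips the per-example gradients, sums them over a batch, and adds noise (Abadi et al., 2016). Guarantees for this defence are proved against an *informed* attacker, who knows the rest of the batch (Balle et al., 2022; Guo et al., 2022). A real attacker must separate all $N$ examples from one another, so much less noise might be enough. The closest analysis covers one hidden layer and batches smaller than the input dimension, and its upper bound on the error grows with $N$ while its lower bound does not (Liu et al., 2025).

Our goal is to find out whether the batch adds protection. We start from the idea of Kim and Yang (2024) of treating an MLP and its input Jacobian together. They introduced the Jacobian Neural Tangent Kernel (JNTK) and showed that Jacobian-regularised training of a very wide MLP yields a kernel regressor that fits the labels and is flat at every training input. Both objects have a meaning for inversion. The finite JNTK is, up to scaling, the Fisher information of a noisy gradient. A flat interpolant of signs that stays within $[-1,1]$ certifies that no very different batch of comparable total weight has a similar gradient.

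We show that such interpolants exist once $P$ exceeds $Nd$ by a polylogarithmic factor, although the width may then be far below $N$. This gives the noise threshold. We then use interpolants with *nonzero* Jacobians to analyse a sequence of projections, and obtain the error $\sigma\sqrt d$. This matches a lower bound for the informed attacker. Hence, until $N$ reaches $P/d$, the batch improves protection by at most logarithmic factors.

Section 2 describes the model. Section 3 states the interpolation theorem, Section 4 the results on inversion, and Section 5 discusses related works. All proofs are in the appendices.

## 2 Setup

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge3$. We use MLPs with $L\ge1$ hidden layers of width $m\ge d$:
$$h^{(0)}(x):=x,\qquad h^{(l)}(x):=\tfrac1{\sqrt m}\,\phi\big(W^{(l)}h^{(l-1)}(x)+b^{(l)}\big),\qquad f(x):=\kappa\langle a,h^{(L)}(x)\rangle .$$
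The $P$ parameters $\theta=(W^{(l)},b^{(l)},a)$ are independent $\mathcal N(0,1)$ variables, and $\kappa>0$ is fixed. Put $\Phi(x):=\kappa^{-1}\nabla_\theta f(x)$. The attacker sees $\theta$ and
$$G=\sum_{i=1}^N\alpha_i\Phi(x_i)+\sigma\xi,\qquad \alpha_0\le|\alpha_i|\le1, \tag{1}$$
where $\alpha_0>0$, and $\xi\sim\mathcal N(0,I_P)$ is independent of $\theta$. The coefficient $\alpha_i$ contains the loss derivative and the clipping factor of example $i$. We write $s_i$ for its sign. The attacker knows $N$, $\sigma$, $\alpha_0$ and the constant $k$ below, but neither the $x_i$ nor the $\alpha_i$.

**Assumption 2.1 (Activation Assumption).** The function $\phi$ is not affine, and $\phi,\phi',\phi''$ are Lipschitz.

This covers GeLU, erf, tanh and softplus.

**Assumption 2.2 (Dataset Assumption).** The inputs $x_i\in\mathbb S$ are fixed, and for a constant integer $k\ge1$, we have $\sum_{i'\ne i}|\langle x_i,x_{i'}\rangle|^k\le\frac12$ for all $i$. If $L=1$, we also require $\|\sum_ix_ix_i^\top\|\le k(1+N/d)$.

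Every dataset without parallel inputs satisfies this for some $k$. If $N\le d^A$, uniform random inputs satisfy it with probability tending to one as $d\to\infty$, for a $k$ that depends only on $A$. We take $\sigma\in[m^{-k},1]$, noting that $k$ can always be enlarged.

We write $\ell:=\log m$. The constants $c,C$ depend only on $(\phi,L,k)$, and $\Lambda$ denotes a factor $C\ell^C$. All three may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$.

**Assumption 2.3 (Width Assumption).** For a large enough $C_0=C_0(\phi,L,k)$,
$$m\ge C_0\,\ell^{C_0}d\qquad\text{and}\qquad P\ge C_0\,\ell^{C_0}Nd .$$

For $L\ge2$, this asks for a width of $d+\sqrt{Nd}$, up to logarithms.

## 3 Jacobian Interpolation at Initialisation

The $j$-th *neuron* of the last hidden layer is the triple $(w_j,b_j,a_j)$, where $w_j$ is row $j$ of $W^{(L)}$. For $B\subseteq[m]$, let $\Phi_B$ be the part of $\Phi$ that belongs to the rows in $B$. With $h=h^{(L-1)}$,
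$$\Phi_B(x)=\Big(\tfrac1{\sqrt m}\,a_j\,\phi'(\langle w_j,h(x)\rangle+b_j)\,h(x)\Big)_{j\in B}.$$
For a sign $s$, let $\varrho(s,x)$ be the minimum of $1$ and the distance from $x$ to $\{x_i:s_i=s\}$.

**Theorem 3.1 (Jacobian Interpolation).** *Suppose that Assumptions 2.1–2.3 hold. Fix the signs $s_i$ and a set $B$ with $|B|\ge m/\ell^2$. Let $v_1,\dots,v_N\in\mathbb R^d$ have norm at most one. They may be random, provided that they and the first $L-1$ layers are jointly independent of the neurons in $B$. Then, w.o.p., there are $\vartheta,\bar\vartheta$ of norm at most $\Lambda\sqrt N$ such that $\eta=\langle\vartheta,\Phi_B\rangle$ and $\bar\eta=\langle\bar\vartheta,\Phi_B\rangle$ satisfy, for all $i$, $x\in\mathbb S$ and $s=\pm1$,*
$$|\eta(x)-\langle v_i,x\rangle|\le C\|x-x_i\|^2+m^{-k}, \tag{2}$$
$$s_i\bar\eta(x_i)\ge1-m^{-k},\qquad s\bar\eta(x)\le1-\tfrac14\varrho(s,x)^2+m^{-k}. \tag{3}$$

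Condition (2) prescribes the value and the tangential Jacobian at every input. The function $\bar\eta$ is a finite-width counterpart of the flat regressor of Kim and Yang, with added control over the whole sphere. No rank condition on the JNTK is assumed.

Treating each neuron as one random feature would require $m\gtrsim Nd$. Our proof instead stores different examples in well-spread directions of the preceding layer, so that every entry of a row of $W^{(L)}$ is used.

## 4 Noisy Gradient Inversion

An *attack* maps $(\theta,G)$ to points $\hat x_1,\dots,\hat x_N\in\mathbb S$. Errors are measured after the best reordering of these points.

**Theorem 4.1 (Noise Threshold).** *Suppose that Assumptions 2.1–2.3 hold. There is an attack such that, for any fixed signs $s_i$, w.o.p. and simultaneously for all magnitudes $|\alpha_i|\in[\alpha_0,1]$,*
$$\frac1N\sum_i\|\hat x_i-x_i\|^2\le\frac{\Lambda\,\sigma\sqrt d}{\alpha_0}.$$

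The magnitudes may depend arbitrarily on the weights and on the noise. The theorem therefore covers the logistic loss with any per-example clipping, since the labels fix the signs. It also covers the final weights after $T$ steps of noisy gradient descent with that loss on the linearised MLP, because the averaged update has the form (1) with noise $\sigma/\sqrt T$.

The next theorem replaces the squared distance by the distance.

**Theorem 4.2 (Optimal Error).** *Suppose that Assumptions 2.1–2.3 hold. There is an attack such that, for any fixed coefficients $\alpha_i$, w.o.p.,*
$$\frac1N\sum_i\|\hat x_i-x_i\|\le\frac{\Lambda\,\sigma\sqrt d}{\alpha_0^2}.$$

Fixed coefficients arise for small $\kappa$, the regime used by Kim and Yang. Suppose that the loss has a Lipschitz derivative and clipping is inactive. W.o.p., $|f(x_i)|\le\Lambda\kappa$ and $\|\Phi(x_i)\|\le C$. So, given $\theta$, evaluating the loss derivatives at output zero changes the law of $G$ by at most $\Lambda N\kappa/\sigma$ in total variation.

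Neither the error nor the range of $N$ can be improved by more than logarithmic factors.

**Theorem 4.3 (Lower Bounds).** *Suppose that Assumption 2.1 holds, $d\ge C$ and $\log N\le d/4$. Let the $x_i$ be independent and uniform on $\mathbb S$, and let the $\alpha_i$ be fixed. Then the following hold for every attack.*

1. *For each $i$, with probability at least $1/2$, no output is within distance $\frac14\min\{1,\sigma\sqrt d/\Lambda\}$ of $x_i$. This remains true if the attacker is given all other inputs and all coefficients.*
2. *The expected fraction of inputs within distance $1/4$ of an output is at most $C\,P\log(2N/\sigma)/(Nd)+C/d$.*

Thus, for constant $\alpha_0$, $N$ polynomial in $d$, and $m\gg d$, reconstruction with vanishing error is possible exactly when $\sigma\ll d^{-1/2}$ and $N\ll P/d$, up to logarithms. The two defences do not trade off against each other.

## 5 Related Works and Conclusion

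Wang et al. (2023) invert the gradient of an MLP with one hidden layer by tensor decomposition, for $N$ up to about $d^{1/4}$. Liu et al. (2025) analyse this attack under noise and clipping, and also prove lower bounds. For reconstruction from trained weights (Haim et al., 2022), Loo et al. (2024) prove recovery at infinite width. Iurada et al. (2025) propose the law $P\approx Nd$, and prove a version of it for random features with $N=O(d)$, given the span of the training features. Tansley et al. (2026) prove approximate recovery from the weights of a random-features model, at a width of order at least $dN^4$. None of these works determines the effect of noise on a large batch.

Several of our tools are borrowed:

- Certificates with vanishing derivatives come from super-resolution (Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015). Their use under noise follows Azaïs et al. (2015).
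- Correction with fresh samples is the golfing scheme of Gross (2011), which Poon et al. (2023) applied to random features.
- De Castro et al. (2025) build certificates from an auxiliary kernel, as we do.
- Lemma C.2(b) is an approximation of a zonoid by a zonotope, in the spirit of Bourgain et al. (1989).
- Bombari et al. (2022) interpolate values, without Jacobians, at a width of about $\sqrt N$.

We have determined the noise threshold and the optimal error of gradient inversion at initialisation, up to logarithms. The results are information-theoretic: our attacks search over all batches, and we make no claim of efficiency. The constants depend on the depth and on $k$, and ReLU is not covered. For weight-dependent magnitudes, we obtain the threshold but not the rate of Theorem 4.2.

## Impact Statement

Our results suggest that, below $P/d$ examples, the size of a batch is not by itself a reason to lower the noise added to its summed gradient. They do not provide a practical attack.

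## A Additional Notations

Let $m'$ be the dimension of $h^{(L-1)}$, and put
$$\gamma:=\sqrt{1+N/m'},\qquad \varepsilon:=\gamma\sqrt{d/m}.$$
Since $P\le Cmm'$, Assumption 2.3 gives $N\le m^2$ and makes $m$ large. It also makes $\Lambda\varepsilon$ smaller than any required constant. No $\Lambda$ below depends on $C_0$, which is chosen last.

We write $X\prec b$ if $(\mathbb E|X|^p)^{1/p}\le(Cp\ell)^Cb$ for all $p\ge2$. This relation is preserved by sums, by products of boundedly many variables, and by maxima of $m^C$ variables. Taking $p=\ell^2$ shows that it implies $|X|\le\Lambda b$ w.o.p. For a finite set $T$ and a standard Gaussian vector $g$, let $\mathrm{gw}(T):=\mathbb E\max_{t\in T}|\langle g,t\rangle|$.

Fix an $m^{-k-3}$-net $\mathcal X$ of $\mathbb S$ that contains the inputs and has $\log|\mathcal X|\le Cd\ell$. For a function $F$ on $\mathbb S$ with tangential gradient $\nabla F$, and $r=\|x-x_i\|>0$, define
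$$\Delta_iF(x):=\frac{F(x)-F(x_i)}r,\qquad R_iF(x):=\frac{F(x)-F(x_i)-\langle\nabla F(x_i),x\rangle}{r^2},$$
$$\mathcal J_iF:=F(x_i)x_i+\nabla F(x_i),\qquad \|F\|_*:=\max|F(x)|+\max|\Delta_iF(x)|+\max|R_iF(x)|.$$
The maxima range over $i$ and $x\in\mathcal X$. For vector-valued $F$, the operators $\Delta_i,R_i$ act coordinatewise, and $\mathrm{gw}(R_iF)$ is the width of $\{R_iF(x):x\in\mathcal X\setminus\{x_i\}\}$. We use four elementary facts.

**(A1)** We have
$$\Delta_i(EF)=E(x)\Delta_iF+F(x_i)\Delta_iE,\qquad R_i(EF)=E(x_i)R_iF+F(x_i)R_iE+\Delta_iE\,\Delta_iF.$$
Hence $\|EF\|_*\le\|E\|_*\|F\|_*$. For a product of $n$ factors, $\Delta_i$ and $R_i$ give at most $n^2$ terms. Each term applies these operators to at most two factors and evaluates the others at $x$ or $x_i$.

**(A2)** On $\mathcal X$, $|\langle\nabla F(x_i),x\rangle|\le2\max|F|+4\max|R_iF|$, and $\|\nabla F(x_i)\|$ is at most twice this bound. Thus $\|\mathcal J_iF\|\le8\|F\|_*$. Also $|\Delta_iF|\le\|\nabla F(x_i)\|+2|R_iF|$, so the middle term of $\|F\|_*$ is at most $C$ times the sum of the other two.

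**(A3)** If $\Psi$ is smooth near a constant $q$ and $\|F-q\|_*$ is small, then $\|\Psi(F)-\Psi(q)\|_*\le C_\Psi\|F-q\|_*$, by Taylor's theorem.

**(A4)** $F(x)-\langle\mathcal J_iF,x\rangle=r^2\big(R_iF(x)+F(x_i)/2\big)$.

## B Review of Standard Tools

**(B1) Symmetrisation and contraction** (Ledoux and Talagrand, 1991). Let $X_j$ be i.i.d. in a finite-dimensional normed space, and let $g_j$ be independent standard Gaussians. Both
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\qquad\text{and}\qquad\sup_\lambda\Big|\sum_j\big(|\lambda(X_j)|-\mathbb E|\lambda(X_j)|\big)\Big|,$$
where $\lambda$ ranges over the dual unit ball, have $L^p$ norm at most $C$ times that of $\|\sum_jg_jX_j\|$.

**(B2) Gaussian widths** (same source). The $L^p$ norm of $\max_{t\in T}|\langle g,t\rangle|$ is at most $C\sqrt p\,\mathrm{gw}(T)$. For a matrix $A$, $\mathrm{gw}(AT)\le\|A\|\mathrm{gw}(T)$. In $\mathbb R^m$, $\mathrm{gw}(T)$ is at most both $\max\|t\|_2\sqrt{2\log(2|T|)}$ and $\max\|t\|_1\sqrt{2\log(2m)}$.

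**(B3) Independent rows.** Suppose that a matrix has at most $m$ independent rows $X_j$ of dimension at most $m^2$, with $\|X_j\|\prec b$ and $\|\sum_j\mathbb EX_jX_j^\top\|\le b^2$. Then its operator norm is $\prec b$. This follows from the moment inequality for sums of positive semidefinite matrices (Chen et al., 2012, Theorem A.1).

**(B4) Wick polynomials** (Janson, 1997). For a homogeneous polynomial $Q$ of degree $n$, let $\widehat Q(w):=\mathbb E_gQ(w+\sqrt{-1}\,g)$. For standard Gaussian $w$, we have $\mathbb E[\widehat Q(w)F(w)]=\mathbb E[Q(\partial)F(w)]$ for smooth $F$ with polynomially bounded derivatives. Also, $\mathbb E[\widehat Q_1\widehat Q_2]$ is $n!$ times the inner product of the symmetric coefficient tensors, and $\|\widehat Q\|_{L^p}\le p^{n/2}\|\widehat Q\|_{L^2}$.

**(B5) Uniform convexity** (Ball et al., 1994). In $L^p$ with $1<p\le2$, $\frac12(\|u+v\|^2+\|u-v\|^2)\ge\|u\|^2+(p-1)\|v\|^2$. Equivalently, $t\mapsto\|u+tv\|^2-(p-1)t^2\|v\|^2$ is convex.

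**(B6) Fano's inequality.** If each set $A(y)$ has probability at most $p_0$ under the law of $X$, then $\Pr(X\in A(Y))\le(I(X;Y)+\log2)/\log(1/p_0)$.

**Lemma B.1.** *Let $\psi\in\{\phi,\phi'\}$, $n\ge1$ and $q>0$. There are a bounded $\chi$ and a smooth $\Psi$ on $(0,\infty)$ with $\Psi(q)=1$ such that, for standard Gaussian $(w,b)$, every $h\neq0$ and every homogeneous $Q$ of degree $n$,*
$$\mathbb E\big[\chi(b)\widehat Q(w)\psi(\langle w,h\rangle+b)\big]=\Psi(\|h\|^2)\,Q(h).$$

*Proof.* Let $\psi_n(q',b):=\partial_b^n\,\mathbb E_g\psi(\sqrt{q'}g+b)$. By (B4) and mollification,
$$\mathbb E_w[\widehat Q(w)\psi(\langle w,h\rangle+b)]=Q(h)\,\psi_n(\|h\|^2,b).$$
As $\psi$ is Lipschitz, $\psi_n$ and its $q'$-derivatives are bounded in $b$, locally uniformly in $q'$. The function $\psi$ is not a polynomial, and Gaussian convolution is injective on tempered distributions, so $\psi_n(q,\cdot)\not\equiv0$. Take $\chi:=\psi_n(q,\cdot)/\mathbb E_b\psi_n(q,b)^2$. ∎

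## C Proof of Theorem 3.1

### C.1 Sampling one layer

Call a $C^1$ map $h$ from $\mathbb S$ to a space of dimension at most $m$ *tame* if it is bounded by $C$, is $C$-Lipschitz, and has $\mathrm{gw}(R_ih)\le\Lambda\sqrt d$ for all $i$. Say that a random map $A:\mathbb S\to\mathbb R^M$ *has size* $\Gamma$ if, for all $i$,
$$\|A(x_i)\|_\infty\prec\Gamma,\qquad\max_{x\in\mathcal X}\|\Delta_iA(x)\|_2\prec\Gamma\sqrt m,\qquad\mathrm{gw}(R_iA)\prec\Gamma\sqrt{md}.$$

**Lemma C.1.** *Let $h$ be a fixed tame map and $\psi\in\{\phi,\phi'\}$. Take $M\le m$ independent neurons and set $H_j(x):=\psi(\langle w_j,h(x)\rangle+b_j)$. Then $H=(H_j)_j$ has size $1$. Suppose that $A=(A_j)_j$ has size $\Gamma$, and that each $A_j$ is obtained from neuron $j$ by the same rule. Then*
$$\Big\|\sum_jg_jA_jH_j\Big\|_*\prec\Gamma\sqrt{md},\qquad\Big\|\sum_j(A_jH_j-\mathbb EA_jH_j)\Big\|_*\prec\Gamma\sqrt{md}.$$

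*Proof.* Let $W$ have rows $w_j$, and put $z=z(i,x):=W\Delta_ih(x)$. Since $\|W\|\prec\sqrt m$, we have $\max\|z\|_2\prec\sqrt m$.

Each $z$ has i.i.d. Gaussian coordinates of variance at most $C$. Its distance from the cube $[-C\ell,C\ell]^M$ is a Lipschitz function of $z$ with mean at most $1$. Gaussian concentration and a union bound over $(i,x)$ give a splitting $z=z'+z''$ with $\|z'\|_\infty\le C\ell$ and $\max\|z''\|_2\prec\sqrt d$.

Now suppose that vectors $y(x)$, $x\in\mathcal X$, satisfy $|y|\le|u|\odot|z|$ coordinatewise, with $\max_x\|u(x)\|_2\prec\Gamma\sqrt m$. Then $y=y'+y''$ with $\max\|y'\|_2\prec\Gamma\sqrt m$ and $\max\|y''\|_1\prec\Gamma\sqrt{md}$. By (B2),
$$\mathrm{gw}(\{y(x)\})\prec\Gamma\sqrt{md}. \tag{4}$$

We have $\|H(x_i)\|_\infty\prec1$ and $|\Delta_iH|\le C|z|$. Taylor's theorem gives
$$R_iH=\mathrm{diag}\big(\psi'(Wh(x_i)+b)\big)\,W\,R_ih+y,\qquad|y|\le C|z|\odot|z|.$$
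By (B2) and (4), $H$ has size $1$.

Next, by (A1),
$$R_i(A\odot H)=A(x_i)\odot R_iH+H(x_i)\odot R_iA+\Delta_iA\odot\Delta_iH.$$
The first two terms have width $\prec\Gamma\sqrt{md}$ by (B2), and the third by (4). For the values, write
$$A(x)\odot H(x)=A(x)\odot H(x_1)+\|x-x_1\|\,A(x)\odot\Delta_1H(x).$$
Since $\max\|A(x)\|_2\prec\Gamma\sqrt m$, (B2) and (4) give the same bound. The first claim follows from (A2) and the moment bound in (B2). The second follows from (B1). ∎

### C.2 The first $L-1$ layers

Fix an odd $n\ge\max\{k,5\}$. Let $q_0:=1$ and $q_l:=\mathbb E\phi(\sqrt{1+q_{l-1}}\,g)^2>0$.

**Lemma C.2.** *W.o.p., the following hold for each $l\le L-1$, with $h=h^{(l)}$.*

*(a) The map $h$ is tame, and $\big\|\|h\|^2-q_l\big\|_*\le\Lambda\varepsilon$.*

*(b) For every $v$ with $\|v\|\le1$, there is $t(v)$ with $\|t(v)\|\le\Lambda$ and $\|\langle t(v),h\rangle-\langle v,\cdot\rangle\|_*\le\Lambda\varepsilon$.*

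*(c) There are vectors $u_i$ with $\|\langle u_i,h\rangle-\langle x_i,\cdot\rangle^{n^l}\|_*\le\Lambda\varepsilon$ and $\sum_{i'}|\langle u_i,u_{i'}\rangle|^n\le\Lambda$ for all $i$. For $l=L-1$, they also satisfy $\|\sum_iu_iu_i^\top\|\le\Lambda\gamma^2$.*

*Proof.* For $l=0$, we have $R_ih=-x_i/2$, and we take $t(v)=v$ and $u_i=x_i$. For the induction step, condition on a layer $h=h^{(l-1)}$ that satisfies the claims. Write $h^{(l)}=H/\sqrt m$, with $H$ as in Lemma C.1 for $\psi=\phi$.

*(a)* Tameness follows from $\|W^{(l)}\|,\|b^{(l)}\|\le3\sqrt m$ and the size of $H$. Lemma C.1 with $A=H$ shows that $\|h^{(l)}\|^2$ is within $\Lambda\varepsilon$ of its mean in $\|\cdot\|_*$. This mean is a smooth function of $\|h\|^2$, so (A3) applies.

*(b)* Take $\chi,\Psi$ from Lemma B.1 for degree one and $q=q_{l-1}$. Put $X:=\chi(b_1)\langle w_1,t(v)\rangle$ and
$$F:=\mathbb E[XH_1]=\Psi(\|h\|^2)\langle t(v),h\rangle.$$
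By (A1) and (A3), $\|F-\langle v,\cdot\rangle\|_*\le\Lambda\varepsilon$.

Choose a polylogarithmic $\Lambda_1$, the same for all $v$, with $\Pr(|X|>\Lambda_1)\le2e^{-\ell^2/2}$. Lemma C.1 with $M=1$ and $A=1$ gives $\|H_1\|_*\prec\sqrt{md}$. By Hölder's inequality, the event $|X|>\Lambda_1$ contributes at most $\varepsilon$ to $F$ in $\|\cdot\|_*$. So, for all $\lambda$ in the dual unit ball,
$$\lambda(F)\le\Lambda_1\mathbb E|\lambda(H_1)|+\varepsilon\le\frac{\Lambda_1}m\sum_j|\lambda(H_j)|+\Lambda\varepsilon .$$
The second step holds w.o.p. by (B1) and Lemma C.1, on an event that does not depend on $v$. The minimax theorem now gives $y\in[-\Lambda_1,\Lambda_1]^m$ with $\|F-m^{-1}\sum_jy_jH_j\|_*\le\Lambda\varepsilon$. The new $t(v)$ is $y/\sqrt m$.

*(c)* Take $\chi$ for degree $n$, put $Q_i:=\langle u_i,\cdot\rangle^n$, and define the new vectors by
$$u_i^+:=m^{-1/2}\big(\chi(b_j)\widehat Q_i(w_j)\big)_{j\le m}.$$
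By (B4), the constant map $\sqrt m\,u_i^+$ has size $1$. Lemmas B.1 and C.1 show that $\langle u_i^+,h^{(l)}\rangle$ is within $\Lambda\varepsilon$ of $\Psi(\|h\|^2)\langle u_i,h\rangle^n$. With (A1) and (A3), this gives the first claim.

The inner product $\langle u_i^+,u_{i'}^+\rangle$ is an average of $m$ i.i.d. variables that are $\prec1$. It therefore deviates by $\prec m^{-1/2}$ from its mean $n!\,\mathbb E[\chi^2]\langle u_i,u_{i'}\rangle^n$. Since $Nm^{-n/2}\le1$, the second claim follows.

Finally, the matrix with columns $u_i^+$ has independent rows of norm $\prec\sqrt{N/m}$. Their second-moment matrices sum to the matrix of the means above, whose norm is at most $\Lambda$ by Gershgorin's theorem. The third claim follows from (B3). ∎

### C.3 A polynomial interpolant

Let $D:=n^{L-1}$, which is odd. For an even $K\ge2n+4$, put
$$n_*:=DK+D+1,\qquad\tau:=\tfrac32\big(\tfrac34\big)^{(DK-2)/(2k)-1}.$$
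Fix $K$ so large that $n_*^4\tau\le10^{-4}$. For $v=(v_1,\dots,v_N)$, define
$$F_v:=\sum_iF_{v,i},\qquad F_{v,i}(x):=\tfrac12\big(\langle x_i,x\rangle^{DK}+\langle x_i,x\rangle^{D(K+1)}\big)\langle v_i,x\rangle .$$
Let $\iota(x)$ be an index that maximises $|\langle x_i,x\rangle|$. Note that $\iota(x_i)=i$.

**Lemma C.3.** *If $\max_i\|v_i\|\le1$, then $\|F_v\|_*\le12n_*^2$ and $\|\mathcal J_iF_v-v_i\|\le n_*^2\tau$. Moreover, $|R_i(F_v-F_{v,i})(x)|\le2n_*^2\tau$ whenever $\iota(x)=i$.*

*Proof.* By Assumption 2.2, the Gram matrix of the $x_i^{\otimes k}$ has norm at most $3/2$. Hence $\sum_i\langle x_i,x\rangle^{2k}\le3/2$ on $\mathbb S$, and every term except the largest is at most $3/4$. It follows that
$$\sum_{i\ne\iota(x)}|\langle x_i,x\rangle|^{DK-2}\le\tau. \tag{5}$$

For a linear form of norm at most one, the value, $\Delta_i$ and $R_i$ are all bounded by one. By (A1), each of the value, $\Delta_i$ and $R_i$ of $F_{v,i'}$ at $x$ is bounded by
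$$n_*^2\big(|\langle x_{i'},x\rangle|^{DK-2}+|\langle x_{i'},x_i\rangle|^{DK-2}\big).$$
Differentiation gives $\mathcal J_iF_{v,i}=v_i$ and $\|\mathcal J_iF_{v,i'}\|\le n_*^2|\langle x_{i'},x_i\rangle|^{DK-2}$. Summing over $i'$ and using (5) proves all three claims. ∎

### C.4 The last hidden layer

From now on, condition on lower layers that satisfy Lemma C.2, and let $h,t,u_i$ refer to layer $L-1$.

**Lemma C.4.** *Fix $v$ with $\max_i\|v_i\|\le1$, and a set $B'$ of $M\ge m/\ell^4$ neurons. W.o.p., there is $\vartheta$ with $\|\vartheta\|\le\Lambda\sqrt N$ and $\|\langle\vartheta,\Phi_{B'}\rangle-F_v\|_*\le\Lambda\varepsilon$.*

*Proof.* For $K'\in\{K,K+1\}$, take $\chi_{K'},\Psi_{K'}$ from Lemma B.1 for $\psi=\phi'$, degree $K'$ and $q=q_{L-1}$. Put
$$Q_{i,K'}:=\langle u_i,\cdot\rangle^{K'-1}\langle t(v_i),\cdot\rangle,\qquad Y_j:=\frac12\sum_{K'}\chi_{K'}(b_j)\sum_i\widehat Q_{i,K'}(w_j)\,u_i .$$
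Let $\vartheta$ have rows $\sqrt m\,a_jY_j/M$. Then
$$\langle\vartheta,\Phi_{B'}(x)\rangle=\frac1M\sum_{j\in B'}a_j^2\langle Y_j,h(x)\rangle\,\phi'(\langle w_j,h(x)\rangle+b_j). \tag{6}$$

*Fluctuation.* Symmetrising a tensor does not increase its norm. So (B4) and Lemma C.2 give, for $y\in\mathbb R^N$,
$$\mathbb E\Big(\sum_iy_i\widehat Q_{i,K'}\Big)^2\le\Lambda\sum_{i,i'}|y_iy_{i'}|\,|\langle u_i,u_{i'}\rangle|^{n}\le\Lambda\|y\|^2 .$$
Hence, for every fixed $z$,
$$\langle Y_j,z\rangle\prec\Big(\sum_i\langle u_i,z\rangle^2\Big)^{1/2}\le\Lambda\gamma\|z\|.$$
Summing the squares over an orthonormal basis gives $\|Y_j\|\prec\sqrt N\le\gamma\sqrt m$. In particular, $\|\vartheta\|\prec\sqrt N$.

By (B3), the matrix $V$ with rows $a_j^2Y_j$ has $\|V\|\prec\gamma\sqrt m$. Since $h$ is tame, the map $A=Vh$ has size $\gamma$. By Lemma C.1, (6) is w.o.p. within $\Lambda\gamma\sqrt{md}/M\le\Lambda\varepsilon$ of its mean in $\|\cdot\|_*$.

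*Mean.* Write $U_i:=\langle u_i,h\rangle$ and $T_i:=\langle t(v_i),h\rangle$. These approximate $\bar U_i:=\langle x_i,\cdot\rangle^D$ and $\bar T_i:=\langle v_i,\cdot\rangle$. By Lemma B.1, the mean of (6) is
$$\frac12\sum_{K'}\Psi_{K'}(\|h\|^2)\sum_iU_i^{K'}T_i .$$

Expand $U_i^{K'}T_i-\bar U_i^{K'}\bar T_i$ as a telescoping sum of products. Each product has one factor of $*$-norm at most $\Lambda\varepsilon$. Its other factors have $*$-norm at most $C$, and at least $K-1\ge2n+2$ of them are $U_i$ or $\bar U_i$. By (A1), its value, $\Delta_{i'}$ and $R_{i'}$ at $x$ are bounded by
$$\Lambda\varepsilon\sum_{x'\in\{x,x_{i'}\}}\big(U_i(x')^{2n}+\bar U_i(x')^{2n}\big).$$
The Gram matrix of the $u_i^{\otimes n}$ has norm at most $\Lambda$, so $\sum_iU_i(x')^{2n}\le\Lambda$. Also $\sum_i\bar U_i(x')^{2n}\le3/2$. Summing over $i$ gives
$$\Big\|\sum_i\big(U_i^{K'}T_i-\bar U_i^{K'}\bar T_i\big)\Big\|_*\le\Lambda\varepsilon.$$
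The same argument gives $\|\sum_i\bar U_i^{K'}\bar T_i\|_*\le C$, and (A3) gives $\|\Psi_{K'}(\|h\|^2)-1\|_*\le\Lambda\varepsilon$. Thus the mean is within $\Lambda\varepsilon$ of $F_v$. ∎

### C.5 Proof of Theorem 3.1

Split $B$ into $T=\lceil(k+1)\ell\rceil$ parts, each of at least $m/\ell^4$ neurons. Set $v^0:=v$. For $t=0,\dots,T-1$, apply Lemma C.4 to $v^t/\max_i\|v_i^t\|$ on a new part, and scale back to obtain a function $\eta_t$. (Take $\eta_t=0$ if $v^t=0$.) Put $v_i^{t+1}:=v_i^t-\mathcal J_i\eta_t$. The lemma applies because $v^t$ is conditionally independent of the new part.

By Lemma C.3 and (A2), each step multiplies $\max_i\|v_i^t\|$ by at most
$$\tau':=n_*^2\tau+8\Lambda\varepsilon\le2\cdot10^{-4}/n_*^2 .$$
Also $\|\eta_t\|_*\le13n_*^2(\tau')^t$. So $\eta:=\sum_t\eta_t$ has a parameter of norm at most $\Lambda\sqrt N$, and
$$\|\mathcal J_i\eta-v_i\|\le m^{-k-1},\qquad\|\eta-F_v\|_*\le\Lambda\varepsilon+26n_*^2\tau'\le\tfrac1{64}. \tag{7}$$
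In particular $\|\eta\|_*\le C$. By (A4), (2) holds on $\mathcal X$ with additive error $m^{-k-1}$.

Let $\bar\eta$ be the result of the same construction for $v_i=s_ix_i$. The first inequality in (3) follows from (7). For $x\in\mathcal X$, put $i=\iota(x)$, $r=\|x-x_i\|$ and $u=\langle x_i,x\rangle=1-r^2/2$. By (7) and Lemma C.3,
$$|\bar\eta(x)-F_{v,i}(x)|\le\frac{r^2}{32}+2m^{-k-1},\qquad F_{v,i}(x)=s_i\,u^{DK+1}\,\frac{1+u^D}2 .$$

If $u\ge0$ and $s=s_i$, then $sF_{v,i}(x)\le1-r^2/2$ and $\varrho(s,x)\le r$. Otherwise $sF_{v,i}(x)\le1/2$, while $r^2/32\le1/8$ and $\varrho\le1$. In both cases,
$$s\bar\eta(x)\le1-\tfrac14\varrho(s,x)^2+2m^{-k-1}.$$

W.o.p., $\max_j|a_j|\le\ell$ and $\|W^{(L)}\|\le3\sqrt m$, so $\Phi_B$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Thus $\eta$ and $\bar\eta$ are $\Lambda m$-Lipschitz. Passing from $\mathcal X$ to $\mathbb S$ costs at most $\Lambda m^{-k-2}$, which proves (2) and (3). ∎

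## D Proof of Theorem 4.1

The inputs are at mutual distance at least $\rho:=(2-2^{1-1/k})^{1/2}\le1$. A *candidate* is a list $\nu=(\beta_i,z_i)_{i\le N}$ with $\alpha_0\le|\beta_i|\le1$ and with points $z_i\in\mathbb S$ at mutual distance at least $\rho$. The true batch $\mu=(\alpha_i,x_i)_i$ is a candidate. Write
$$|\nu|:=\sum_i|\beta_i|,\qquad \Phi_B\nu:=\sum_i\beta_i\Phi_B(z_i),\qquad\varrho_i:=\varrho(\mathrm{sign}\,\beta_i,z_i).$$

For the analysis, we order each candidate as follows. A point with $\varrho_i<\rho/4$ takes the index of the nearby input, which has the same sign. By separation, these indices are distinct. The other points take the remaining indices by a fixed rule, and we call those indices *bad*.

**Lemma D.1.** *Fix the signs and a set $B$ with $|B|\ge m/\ell^2$. From $\Phi_B$ and the corresponding block $G_B$ of $G$, one can define a set $\mathcal K_B$ of candidates with the following property, for some $\delta=\Lambda\sigma\sqrt d/\alpha_0$. W.o.p. and for all magnitudes $|\alpha_i|$, we have $\mu\in\mathcal K_B$, and every $\nu\in\mathcal K_B$ has at most $N\delta$ bad indices and satisfies*
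$$\|\Phi_B\nu-\Phi_B\mu\|\le\Lambda\sigma\sqrt{Nd},\qquad\sum_i\|z_i-x_i\|^2\le N\delta .$$

*Proof.* Let $\tilde\nu$ minimise $\|G_B-\Phi_B\nu\|$ over all candidates, and put $E:=\|\Phi_B\tilde\nu-\Phi_B\mu\|$. Comparing with $\mu$ gives $E^2\le2\sigma\langle\xi_B,\Phi_B\tilde\nu-\Phi_B\mu\rangle$.

Since $\Phi_B$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, the set of all $\Phi_B\nu$ has a $(\sigma/m)$-net of cardinality $e^{CNd\ell}$. W.o.p., $\|\xi_B\|\le2m$, and $\langle\xi_B,y-y'\rangle\le\Lambda\sqrt{Nd}\,\|y-y'\|$ for all pairs of net points. Hence
$$E^2\le2\sigma\big(\Lambda\sqrt{Nd}\,(E+2\sigma/m)+4\sigma\big),$$
and so $E\le E_0:=\Lambda\sigma\sqrt{Nd}$. This event does not depend on $\mu$.

Let $\mathcal K^0$ be the set of candidates with $\|\Phi_B\nu-\Phi_B\tilde\nu\|\le E_0$. It contains $\mu$. By (3),
$$\langle\bar\vartheta,\Phi_B\mu\rangle\ge|\mu|-Nm^{-k},\qquad\langle\bar\vartheta,\Phi_B\nu\rangle\le|\nu|-\frac{\alpha_0}4\sum_i\varrho_i^2+Nm^{-k}.$$
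Thus, for some $\delta_0=\Lambda\sigma\sqrt d$, every $\nu\in\mathcal K^0$ satisfies
$$|\mu|-|\nu|+\frac{\alpha_0}4\sum_i\varrho_i^2\le2E_0\|\bar\vartheta\|+2Nm^{-k}\le N\delta_0. \tag{8}$$

Define
$$\mathcal K_B:=\Big\{\nu\in\mathcal K^0:|\nu|\le\min_{\nu'\in\mathcal K^0}|\nu'|+N\delta_0\Big\}.$$
Applying (8) to the minimiser shows that $\mu\in\mathcal K_B$. Every $\nu\in\mathcal K_B$ has $|\nu|\le|\mu|+N\delta_0$, so (8) gives $\sum_i\varrho_i^2\le8N\delta_0/\alpha_0$. At most $16\rho^{-2}\sum_i\varrho_i^2$ indices are bad, and each contributes at most $4$ to $\sum_i\|z_i-x_i\|^2$. Each other index contributes $\varrho_i^2$. Take $\delta=C\delta_0/\alpha_0$. ∎

To prove Theorem 4.1, output the points of any member of $\mathcal K_{[m]}$. ∎

## E Proof of Theorem 4.2

Let $p:=1+1/\ell$. For $e,v\in(\mathbb R^d)^N$, write
$$\|e\|_p:=\Big(\frac1N\sum_i\|e_i\|^p\Big)^{1/p},\qquad[v,e]:=\frac1N\sum_i\langle v_i,e_i\rangle.$$
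Since $N^{1-1/p}\le8$, we have $\|e\|_1\le\|e\|_p\le8\|e\|_1$. For a candidate ordered as in Appendix D, define its error by $e_i(\nu):=\beta_iz_i-\alpha_ix_i$.

**The attack.** Let $T:=\lceil2k\ell\rceil$, and split $[m]$ into blocks $B_0,\dots,B_T$ of at least $m/\ell^2$ neurons. Start from any member of $\mathcal K_{B_0}$. In round $t\ge1$, let $\hat\nu=(\hat\beta_i,\hat z_i)_i$ be the current estimate. For a candidate $\nu$, define
$$Z_i(\nu):=\sum_{i'}\beta_{i'}z_{i'}\,\mathbb I_{[\|z_{i'}-\hat z_i\|<\rho/2]},\qquad\mathrm{cost}(\nu):=\big\|\big(Z_i(\nu)-\hat\beta_i\hat z_i\big)_i\big\|_p .$$
By separation, each $Z_i$ has at most one nonzero term. The cost does not depend on orderings, so the attacker can evaluate it. The next estimate $\nu'$ minimises the cost over $\mathcal K_{B_t}$ to within $\delta$.

**One round.** Put $\hat e:=e(\hat\nu)$ and $e':=e(\nu')$. Let $\nu\in\mathcal K_{B_t}$. If $i$ is bad for neither $\nu$ nor $\hat\nu$, then $Z_i(\nu)=\beta_iz_i$. There are at most $2N\delta$ other indices, and on them $\|Z_i(\nu)-\beta_iz_i\|\le2$. Therefore
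$$\big|\mathrm{cost}(\nu)-\|e(\nu)-\hat e\|_p\big|\le32\delta.$$
Since $\mu\in\mathcal K_{B_t}$ and $e(\mu)=0$, it follows that
$$\|\hat e-e'\|_p\le\|\hat e\|_p+65\delta. \tag{9}$$

Up to a constant factor, $e\mapsto(\langle e_i,g\rangle)_i$ is an isometry into a scalar $L^p$ space. So (B5) gives
$$\|\hat e-e'\|_p^2\ge\|\hat e\|_p^2-2\|\hat e\|_p\,[v,e']+(p-1)\|e'\|_p^2, \tag{10}$$
where $v_i:=\|\hat e\|_p^{1-p}\|\hat e_i\|^{p-2}\hat e_i$, and $v_i:=0$ if $\hat e_i=0$. These vectors satisfy $\|v_i\|\le N^{1-1/p}\le8$.

The coefficients $\alpha_i$ are fixed. Hence $v$ depends only on the lower layers, the noise, and the neurons in $B_0,\dots,B_{t-1}$. Theorem 3.1 therefore applies to $v/8$ and $B_t$. Use (2) at each $x_i$ and at each point of $\nu'$, and then Lemma D.1:
$$\tfrac18\big|[v,e']\big|\le\frac{\|\vartheta\|}N\,\|\Phi_{B_t}\nu'-\Phi_{B_t}\mu\|+C\delta+2m^{-k}\le\Lambda\delta .$$
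With (9) and (10), this gives $\|e'\|_p^2\le\Lambda\delta\,(\|\hat e\|_p+\delta)$. Consequently,
$$\|e'\|_p\le\tfrac12\|\hat e\|_p+\Lambda\delta .$$

**Conclusion.** W.o.p., this holds in all rounds. The initial error is at most $2$, and $2^{-T}\le m^{-k}\le\delta$. So the final estimate has $\|e\|_1\le\Lambda\delta$. At an index that is not bad, $\alpha_i\beta_i\ge\alpha_0^2$, and
$$\|e_i\|^2=(\beta_i-\alpha_i)^2+\alpha_i\beta_i\|z_i-x_i\|^2\ge\alpha_0^2\|z_i-x_i\|^2.$$
Thus $N^{-1}\sum_i\|z_i-x_i\|\le\Lambda\delta/\alpha_0+2\delta$, as required. ∎

## F Proof of Theorem 4.3

**Lemma F.1.** *Fix $x^*\in\mathbb S$. W.o.p., for all $x\in\mathbb S$, we have $\|\Phi(x)\|\le C$ and $\|\Phi(x)-\Phi(x^*)\|\le\Lambda\|x-x^*\|$.*

*Proof.* Let $g^{(l)}$ be the preactivations. Define the backpropagated vectors by
$$\zeta^{(l)}:=m^{-1/2}\phi'(g^{(l)})\odot\omega^{(l)},\qquad\omega^{(L)}:=a,\qquad\omega^{(l-1)}:=W^{(l)\top}\zeta^{(l)}.$$
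The blocks of $\Phi$ are $h^{(L)}$, $\zeta^{(l)}$ and $\zeta^{(l)}h^{(l-1)\top}$. W.o.p., all $\|W^{(l)}\|$, $\|b^{(l)}\|$ and $\|a\|$ are at most $3\sqrt m$. Then $\|h^{(l)}\|,\|\zeta^{(l)}\|\le C$ and $\|\omega^{(l)}\|\le C\sqrt m$, and the maps $h^{(l)}$ and $g^{(l)}/\sqrt m$ are $C$-Lipschitz. This proves the first claim.

Next we work at $x^*$. Given the preceding layer, the preactivations are i.i.d. Gaussians with variance in $[1,C]$. So, w.o.p., for $l\ge2$ the unit vector $u$ along $h^{(l-1)}(x^*)$ has $\|u\|_\infty\le\Lambda/\sqrt m$. The vector $\zeta^{(l)}(x^*)$ depends on $W^{(l)}$ only through $W^{(l)}u$. Hence the component of $\omega^{(l-1)}(x^*)$ orthogonal to $u$ is conditionally Gaussian with covariance at most $\|\zeta^{(l)}(x^*)\|^2I$. The component along $u$ has entries at most $C\sqrt m\,\|u\|_\infty$. Thus, w.o.p., $\|\omega^{(l)}(x^*)\|_\infty\le\Lambda$ for $1\le l\le L$.

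It follows that
$$\|\zeta^{(l)}(x)-\zeta^{(l)}(x^*)\|\le Cm^{-1/2}\|\omega^{(l)}(x)-\omega^{(l)}(x^*)\|+\Lambda\|x-x^*\|.$$
Downward induction on $l$ gives the second claim. ∎

The measure of a cap of Euclidean radius $r$ is proportional to $\int_0^ru^{d-2}(1-u^2/4)^{(d-3)/2}\,du$. For $r\le1$, a cap of radius $r/4$ therefore has at most $e^{-(d-1)}$ times the measure of a cap of radius $r$. A union of $N$ such caps has relative measure at most $p_0:=e^{-d/2}$.

*Part 1.* Let $r:=\min\{1,\sigma\sqrt d/(2\Lambda)\}$, with $\Lambda$ from Lemma F.1. Reveal the other inputs, and also a point $x^*$ drawn uniformly from the cap of radius $r$ around $x_i$. Given these and $\theta$, the input $x_i$ is uniform on the cap of radius $r$ around $x^*$. When $(\theta,x^*)$ satisfies Lemma F.1, the conditional mutual information is at most
$$\frac{\mathbb E\|\Phi(x_i)-\Phi(x^*)\|^2}{2\sigma^2}\le\frac{\Lambda^2r^2}{2\sigma^2}\le\frac d8 .$$
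By (B6), some output is within $r/4$ of $x_i$ with probability at most $1/4+2/d+Ce^{-c\ell^2}\le1/2$.

*Part 2.* Condition on a $\theta$ with $\sup_x\|\Phi(x)\|\le C$. The signal in (1) has norm at most $CN$. Independence of the inputs and the capacity of the Gaussian channel give
$$\sum_iI(x_i;G)\le I(x_1,\dots,x_N;G)\le\frac P2\log\Big(1+\frac{CN^2}{\sigma^2}\Big).$$
Apply (B6) to each $x_i$, with the caps of radius $1/4$ around the outputs, and average over $i$. The probability of the excluded $\theta$ is absorbed in the term $C/d$. ∎
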